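# Error Growth Curves and the Regret of Long-Term Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study long-term interval forecasting with $N$ arbitrary experts and a convex loss with values in $[0,1]$. Learning on separate time grids gives regret of order $\sqrt{rL\ln N}$ at horizon $r$, where $L$ is the loss of the best expert. This is optimal for one horizon taken alone. We show that when the horizons $1,\dots,d$ are predicted together, $rL$ can be replaced by a quantity $V_r$, essentially twice the area above the curve of cumulative loss against horizon.

Given nondecreasing upper bounds $v_r$ on $V_r$ for the curve of the best experts, the regret summed over the horizons is at most $\sum_r\sqrt{2v_r\ln(4N)}+O(d^2\ln(Nd))$. For the worst loss function, the leading term is asymptotically exact on concave nondecreasing curves and within a factor $\sqrt2$ on all nondecreasing curves. A parameter-free algorithm attains the same order, with an extra logarithm in the additive term, and also bounds the regret at each horizon through its own curve. For absolute and quantile losses we replace $V_r$ by a smaller quantity. For absolute loss the resulting leading term has optimal order on every nondecreasing curve.

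**Keywords:** prediction with expert advice, long-term interval forecasting, delayed feedback, sliding experts, error growth, minimax regret

## 1. Introduction

This paper concerns on-line aggregation of expert forecasts (Vovk 1998, Cesa-Bianchi and Lugosi 2006) in the interval protocol of Burnaev, Korotin and V'yugin (2017). At every moment, $N$ experts and an aggregating algorithm forecast the next $d$ outcomes. Each outcome is thus forecast $d$ times, at horizons $d,d-1,\dots,1$. Let $H_r$ and $L_r^*$ be the cumulative losses of the algorithm and of the best expert at horizon $r$, and let $R_r=H_r-L_r^*$.

Forecasting at horizon $r$ is learning with delayed feedback. Weinberger and Ordentlich (2002) handled the delay by running independent algorithms on $r$ time grids. For a bounded convex loss this gives

$$R_r=O\big(\sqrt{rL_r^*\ln N}+r\ln N\big),\tag{1}$$

and for a single horizon neither term can be improved. For mixable losses only the second term remains. Burnaev et al. (2017) treated the mixable case. They argued that the grids should be connected in practice, and proposed two devices for this: sliding experts and mixing past posteriors. Their bounds preserve an adversarial guarantee but do not improve it.

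The theory of delays also covers variable delays (Joulani et al. 2013), fully connected grids (Korotin et al. 2018), small losses (van der Hoeven and Cesa-Bianchi 2022) and curved losses (Qiu et al. 2025, Ryabchenko et al. 2026). Data-dependent bounds use products of nearby gradients (McMahan and Streeter 2014) or errors of supplied hints (Flaspohler et al. 2021). These works treat one forecast per outcome, so the worst-case lower bound behind (1) applies to them. The multi-horizon method of Kim et al. (2026) also runs the horizons separately.

We show that versions of the two devices, used together, improve the first term of (1). The improvement depends on the *error growth curve*, that is, loss as a function of horizon, a standard object in weather forecasting (Lorenz 1982). For a curve $G=(G_1,\dots,G_d)$, with $G_0=0$, put

$$V_r(G)=G_r+2\sum_{s=1}^{r-1}(G_r-G_s),\qquad W_r(G)=G_r+\sum_{s=1}^{r-1}\min\{G_s,\,G_r-G_s\}.$$

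The upper bounds below hold for convex losses with values in $[0,1]$, and for all outcomes and experts.

- Given bounds $v_1\le\dots\le v_d$ with $V_r(L^*)\le v_r$, the interval regret $\sum_rR_r$ is at most $\sum_r\sqrt{2v_r\ln(4N)}+12d^2\ln(4Nd)$ (Theorem 3).
- Without prior knowledge, $R_r=O\big(\sqrt{V_r(H)^+\ln N}+r\ln(NdT)\big)$ for every $r$ and every game length $T$. In the sum over $r$, the algorithm's curve $H$ can be replaced by $L^*$ (Theorem 4 and Corollary 7).
- For absolute loss, and for quantile loss at a fixed level, $W_r$ can replace $V_r$ in the previous statement (Theorem 6).
- Asymptotic lower bounds match the leading terms of the interval regret on each nondecreasing curve: for $V_r$ in the worst game, and for $W_r$ under absolute loss (Theorem 8).

For example, if the errors saturate as $L_s^*=L(1-e^{-s/\tau})$, then $V_r\le(1+2\tau)L$ however large $r$ is. For the logistic curve $L_s^*=L/(1+e^{-(s-c)/\tau})$ with integer $c$, we have $W_r\le(2+2\tau)L$ wherever the rise occurs. Only cumulative losses enter these conditions, so the experts may revise their forecasts arbitrarily. On a flat curve the leading term of the interval regret falls from $d^{3/2}\sqrt{L\ln N}$ to $d\sqrt{L\ln N}$. We claim no improvement for mixable losses.

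The idea is as follows. Undelayed exponential weights are a convex combination of the delayed weights and of certain extrapolated posteriors. Each of these posteriors is available at a shorter horizon, where we use it as a sliding expert. If the delay is costly, these sliding experts must be very good, and then the error growth curve must be steep.

Section 2 fixes the notation. Subsection 3.1 gives the basic algorithm, Subsection 3.2 removes its parameters, and Subsection 3.3 treats absolute and quantile losses. Section 4 contains the lower bounds. One estimate is proved in Appendix A.

## 2. Preliminaries

Let $\Omega$ be a set of outcomes, $\Gamma$ a convex set of forecasts, and $\lambda:\Omega\times\Gamma\to[0,1]$ a loss that is convex in the forecast. There are $N\ge2$ experts. At the moment $t-r$, each expert $i$ issues a forecast $\xi^i_{t,r}$ of $\omega_t$. The algorithm then issues $\gamma_{t,r}$, knowing the outcomes and all experts' announcements up to that moment. The game starts at the moment $1-d$, so each of $\omega_1,\dots,\omega_T$ is forecast at every horizon. Put

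$$h_{t,r}=\lambda(\omega_t,\gamma_{t,r}),\qquad H_r(J)=\sum_{t\in J}h_{t,r},\qquad H_r=H_r([1,T]),\qquad L_r^*=\min_i\sum_{t=1}^T\lambda(\omega_t,\xi^i_{t,r}).$$

A *comparison curve* is any $G$ with $G_r\ge L_r^*$ for all $r$. Examples are $L^*$ and the curve of any single expert. In the latter case $\sum_r(H_r-G_r)$ is the regret of Burnaev et al. (2017), up to an $O(d^2)$ boundary term.

We write $K=\ln(4N)$, $\Lambda=\ln(4NdT)$ and $x^+=\max\{x,0\}$. The letter $C$ denotes absolute constants.

Note that $V_r(G)=\sum_{s\le r}(2s-1)(G_s-G_{s-1})$. Let $F$ stand for $V$ or $W$. Then $F_r(G+G')\ge F_r(G)+F_r(G')$. On a nondecreasing curve, $F_r$ is nonnegative and nondecreasing in $r$. Finally,

$$|F_r(G)-F_r(G')|\le2r|G_r-G'_r|+2\sum_{s<r}|G_s-G'_s|.\tag{2}$$

Consider a finite pool with prior $\pi$ and loss vectors $l_t$ with entries in $[0,1]$. We use exponential weights with Fixed Share (Herbster and Warmuth 1998). For a rate $\eta>0$ and numbers $\alpha_t\in[0,1)$, the weights and the mixloss are

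$$w_{t+1}(j)=(1-\alpha_t)\,w_t(j)\,e^{\eta(m_t-l_t(j))}+\alpha_t\pi(j),\qquad m_t=-\frac1\eta\ln\sum_jw_t(j)e^{-\eta l_t(j)}.\tag{3}$$

We put $w_t=\pi$ for $t\le1$, and $l_t=0$, $\alpha_t=0$ for $t\le0$. The following facts are standard (Freund and Schapire 1997, Vovk 1999).

**Lemma 1**

1. *We have $m_t\ge\theta\,(w_t\cdot l_t)$, where $\theta=(1-e^{-\eta})/\eta\in[1-\eta/2,1]$.*
2. *For a time interval $J$ starting at $a$,*
$$\sum_{t\in J}(m_t-l_t(j))\le-\frac1\eta\ln\Big(w_a(j)\prod_{t\in J}(1-\alpha_t)\Big).$$
3. *Let $p$ be obtained from $w_a$ by the updates (3), with vectors $y_a,\dots,y_{t-1}$ in place of the losses. Let $Q$ be the Markov chain that starts from $w_a$ and at step $n$ redraws its state from $\pi$ with probability $\alpha_n$. Then $p$ is the law of $j_t$ under the probability measure proportional to $Q(j_a,\dots,j_t)\exp(-\eta\sum_ny_n(j_n))$. Replacing one $y_n$ by $y_n+x$ multiplies each coordinate of $p$ by at least $e^{-\eta(\max x-\min x)}$.*

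**Proof.** Item 1 follows from $e^{-\eta l}\le1-(1-e^{-\eta})l$ and $-\ln(1-x)\ge x$. For item 2, drop the term $\alpha_t\pi(j)$ in (3), multiply over $J$, and use that weights are at most 1. The representation in item 3 follows by induction on $t$. The replacement multiplies the weight of each path by at least $e^{-\eta\max x}$, and the normalizing sum by at most $e^{-\eta\min x}$. $\triangle$

## 3. Grid connection

Each horizon $r$ has its own pool $\mathcal P_r$, made of the $N$ experts and some sliding experts. Member $j$ issues its forecast $z^j_{t,r}$ of $\omega_t$ at the moment $t-r$. Half of the prior is spread uniformly over the experts and half over the sliding experts. The pool $\mathcal P_d$ has no sliding experts and a uniform prior.

Each horizon runs one copy of (3) on all time steps, with $l_t(j)=\lambda(\omega_t,z^j_{t,r})$. We omit the index $r$ from $w_t$, $l_t$ and $m_t$.

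### 3.1. Sliding experts built from past posteriors

Fix a horizon $r$ and a target $t$. At the moment $t-r$ we know $w_{t-r+1}$, but not $l_{t-r+1},\dots,l_{t-1}$. We replace these losses by *substitutes* $y_n$. Until Subsection 3.3 we take $y_n=0$ and $\beta=e^{-\eta}$.

For $1\le q\le r$, let $p_t^q$ be obtained from $w_{t-r+1}$ by $r-1$ updates that use $l_n$ for $n\le t-q$ and $y_n$ for $n>t-q$. Then $p_t^1=w_t$, and $p_t^r$ is known at the moment $t-r$. By Lemma 1, $p_t^q\ge\beta p_t^{q+1}$. Hence the *extrapolated posterior*

$$u_t^q=\frac{p_t^q-\beta p_t^{q+1}}{1-\beta},\qquad1\le q<r,$$

is a probability vector, and

$$w_t=\beta^{r-1}p_t^r+\sum_{q=1}^{r-1}(1-\beta)\beta^{q-1}u_t^q.\tag{4}$$

The right side is a mixture of past posteriors in the spirit of Bousquet and Warmuth (2002). The slow change of exponential weights was used by Geulen et al. (2010) for a different purpose, to limit switching.

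For every pair $s<r$, we place in $\mathcal P_s$ two sliding experts. Their forecasts of $\omega_t$ are

$$\gamma_{t,r}\qquad\text{and}\qquad\sum_{j\in\mathcal P_r}u_t^s(j)\,z^j_{t,r},\tag{5}$$

where $u_t^s$ belongs to horizon $r$. Both are known at the moment $t-s$.

**Algorithm 1**

Fix rates $\eta_1,\dots,\eta_d$ and put $\alpha_t=0$.

**FOR** $\tau=1-d,\,2-d,\dots$

1. If $\tau\ge1$, observe $\omega_\tau$ and compute $w_{\tau+1}$ by (3) for every horizon.
2. Receive the experts' forecasts.
3. For $r=1,\dots,d$ in this order, if $t=\tau+r\ge1$, compute the forecasts of the sliding experts in $\mathcal P_r$ and output $\gamma_{t,r}=\sum_{j\in\mathcal P_r}p_t^r(j)z^j_{t,r}$.

**ENDFOR**

Call $\Delta_r(J)=\sum_{t\in J}(h_{t,r}-m_t)$ the *gap* of horizon $r$ on $J$.

**Lemma 2** *Suppose that horizon $r$ has rate $\eta$ and that (4) holds for all $t\in J$. Then*

$$\Delta_r(J)\le\frac\eta2H_r(J)+(1-\beta)\sum_{q=1}^{r-1}\Big(H_r(J)-\sum_{t\in J}u_t^q\cdot l_t\Big)^+.\tag{6}$$

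*Suppose also that $\beta=e^{-\eta}$, and that on $J$ each horizon $s<r$ has regret at most $\rho_s$ to the sliding experts (5). Then*

$$\Delta_r(J)^+\le\frac\eta2V_r(H(J))+\eta\sum_{s<r}\rho_s.\tag{7}$$

**Proof.** By convexity, $h_{t,r}\le p_t^r\cdot l_t$. Lemma 1 and (4) therefore give

$$h_{t,r}-m_t\le(1-\theta)h_{t,r}+\sum_{q<r}\theta(1-\beta)\beta^{q-1}(h_{t,r}-u_t^q\cdot l_t).$$

Summing over $J$ and then bounding the coefficients proves (6).

By convexity, the second expert in (5) has loss at most $\sum_{t\in J}u_t^s\cdot l_t$. So

$$H_r(J)-\sum_{t\in J}u_t^s\cdot l_t\le H_r(J)-H_s(J)+\rho_s.$$

The first expert in (5) makes the right side nonnegative. Now (7) follows from (6) and $1-\beta\le\eta$. $\triangle$

We next pass from the algorithm's curve to the experts' curve. Let $0<v_1\le\dots\le v_d$ be given, and put

$$\eta_r=\min\Big\{\frac1{4d},\sqrt{\frac{2K}{v_r}}\Big\},\qquad\Lambda_0=\ln(4Nd).\tag{8}$$

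Define recursively

$$Y_r=\frac{\eta_r}2V_r(H)+\eta_r\sum_{s<r}\rho_s,\qquad\rho_r=\frac{\Lambda_0}{\eta_r}+Y_r.$$

Sliding experts have prior weight at least $1/(4d)$. Lemmas 1 and 2 show, by induction on $r$, that $Y_r\ge0$, that horizon $r$ has regret at most $\rho_r$ to its sliding experts, and that $R_r\le K/\eta_r+Y_r$.

Let $G$ be a comparison curve with $V_r(G)\le v_r$ for all $r$. Put

$$E_r=H_r-G_r,\qquad Z=\max_{0\le r\le d}\Big(-\sum_{s\le r}E_s\Big)\ge0,\qquad B=\max_r\eta_rY_r.$$

Since $E_r\le R_r\le\rho_r$,

$$V_r(H)=V_r(G)+(2r-1)E_r-2\sum_{s<r}E_s\le v_r+2d\rho_r+2Z.$$

The rates are nonincreasing, so $\eta_r\rho_s\le\Lambda_0+B$ for $s\le r$. Hence

$$Y_r\le\frac{\eta_rv_r}2+2d(\Lambda_0+B)+\frac Z{4d}.\tag{9}$$

Multiplying (9) by $\eta_r$ and maximizing over $r$ gives $B\le K+(\Lambda_0+B)/2+Z/(16d^2)$. Thus $B\le3\Lambda_0+Z/(8d^2)$. Substituting this into (9), we get

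$$E_r\le\frac K{\eta_r}+\frac{\eta_rv_r}2+8d\Lambda_0+\frac Z{2d}\le\sqrt{2Kv_r}+12d\Lambda_0+\frac Z{2d}.$$

Let the maximum defining $Z$ be attained at $r_0$. Then $\sum_rE_r=-Z+\sum_{r>r_0}E_r$, and the terms $Z/(2d)$ add up to at most $Z/2$. This proves our first theorem.

**Theorem 3** *Let the loss be convex with values in $[0,1]$, and run Algorithm 1 with the rates (8). For every $T$, all data, and every comparison curve $G$ with $V_r(G)\le v_r$ for all $r$,*

$$\sum_{r=1}^d(H_r-G_r)\le\sum_{r=1}^d\sqrt{2v_r\ln(4N)}+12d^2\ln(4Nd).$$

### 3.2. Aggregating without prior knowledge

We tune the rates by restarting when the gap becomes large, as in van Erven et al. (2011).

**Algorithm 2**

Run Algorithm 1 with the following changes.

1. Put $\alpha_t=1/(t+1)^2$ for $t\ge1$. Horizon $r$ starts its first epoch with $\eta=1/(2r)$.
2. After observing $\omega_\tau$, check whether $\Delta_r([a,\tau])>K/\eta$ for some $a$ in the current epoch of horizon $r$. If so, halve $\eta$, put $w_{\tau+1}=\pi$, and start a new epoch.
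3. Compute $p_t^q$ and $u_t^q$ with the rate of step $t-r+1$, ignoring later restarts.

Identity (4) now holds whenever $t-r+1$ and $t$ belong to one epoch.

Fix $r$ and $T$. Let $X$ be the largest value of $1/\eta$ at step $T$ among the horizons $1,\dots,r$. For each of these horizons, the values of $1/\eta$ in its epochs sum to at most $2X$. On any interval inside an epoch the gap is at most $K/\eta+1$.

Every epoch starts from $\pi$, and $\prod_{t\ge1}(1-\alpha_t)=1/2$. Lemma 1 therefore gives

$$R_r\le6KX.\tag{10}$$

Also $w_t\ge\pi/T^2$ for $t\le T$, and sliding experts have prior weight at least $1/(4d^2)$. By Lemma 1 again, on *every* interval in $[1,T]$, each horizon $s\le r$ has regret to its sliding experts at most

$$\rho=8\Lambda X.$$

In particular, $H_s(I)\le H_{s'}(I)+\rho$ for every such interval $I$ and all $s<s'\le r$. So, up to horizon $r$, the curve $H(I)$ is within $\rho$ of its running maximum $\bar H(I)$.

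Let $J\subseteq[1,T]$ be an interval, and let $J^-$ and $J^+$ be the parts of $[1,T]$ before and after it. For $s\le r$ and $F\in\{V,W\}$, the properties listed in Section 2 give

$$F_s(H(J))\le F_r\big(\bar H(J^-)+\bar H(J)+\bar H(J^+)\big)+4r\rho\le F_r(H)+16r\rho.\tag{11}$$

It remains to bound $X$. Let it be attained at horizon $s$, and suppose first that this horizon has restarted. Its last completed epoch before step $T$ had $\eta=2/X$ and contained an interval with gap above $KX/2$. Delete the first $s-1$ steps of that interval and call the rest $J$. Lemma 2 applies on $J$, so

$$\frac{KX}2-r\le\Delta_s(J)\le\frac{V_s(H(J))+2r\rho}X.$$

Together with (11), this yields

$$KX^2\le2V_r(H)+Cr\Lambda X.\tag{12}$$

If horizon $s$ has not restarted, then $X\le2r$, and (12) holds because $V_r(H)\ge-4r\rho$. Solving (12) for $X$ and using (10), we arrive at the next theorem.

**Theorem 4** *Let the loss be convex with values in $[0,1]$. For every $T$, all data and every $r\le d$, Algorithm 2 satisfies*

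$$R_r\le C\sqrt{V_r(H)^+\ln N}+Cr\ln(NdT).$$

Since $V_r(H)\le2rH_r$, this implies $R_r\le C\sqrt{rL_r^*\ln N}+Cr\ln(NdT)$. Thus the guarantee (1) of separate grids is kept, apart from the logarithm in its second term.

**Corollary 5** *Under the conditions of Theorem 4, if $H_s\ge L_r^*$ for some $1\le s\le r$, then*

$$R_r\le C\sqrt{sL_r^*\ln N}+Cr\ln(NdT).$$

**Proof.** For $s\le b<r$ we have $H_b\ge H_s-\rho\ge L_r^*-\rho$. With (10), this gives $V_r(H)\le2sL_r^*+2r(6KX+\rho)$. Substitute this into (12) and solve for $X$. $\triangle$

Suppose that the experts never revise their forecasts, so that $L_r^*=L$ for all $r$. Let $s$ be the first horizon with $R_s\ge0$. At shorter horizons the algorithm beats the best expert. At every longer horizon the leading term of its bound stays at $\sqrt{sL\ln N}$, instead of growing like $\sqrt r$.

### 3.3. Aggregating under distance-like losses

Assume now that $\Omega\subseteq\Gamma$, that $\lambda$ is defined on $\Gamma\times\Gamma$ with values in $[0,1]$, and that for some $\kappa\ge1$

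$$|\lambda(\omega,z)-\lambda(\gamma,z)|\le\kappa\,\lambda(\omega,\gamma)\quad\text{for all }\omega\in\Omega,\ \gamma,z\in\Gamma.\tag{13}$$

Absolute loss on $[0,1]$ has $\kappa=1$. Quantile loss of level $\nu$ has $\kappa=\max\{\nu,1-\nu\}/\min\{\nu,1-\nu\}$.

Under (13), the algorithm's short-term forecasts can serve as hints, in the sense of Flaspohler et al. (2021). Fix a horizon $r$. Define the estimate of $l_n$ at the moment $\tau$ by $l_{n|\tau}=l_n$ if $n\le\max\{\tau,0\}$, and otherwise by

$$l_{n|\tau}(j)=\lambda(\gamma_{n,n-\tau},z^j_{n,r}).$$

Then $\|l_{n|\tau}-l_n\|_\infty\le\kappa h_{n,n-\tau}$, where we put $h_{n,b}=0$ if $n\le0$ or $b\le0$.

**Algorithm 3**

Run Algorithm 2 with the following changes.

1. For horizon $r$ and target $t$, use the substitutes $y_n=l_{n|t-r}$ and put $\beta=e^{-2\eta}$.
2. For $q<r$ and $q\le s\le r$, compute $u_t^{q,s}$ like $u_t^q$, with each true loss $l_n$ replaced by $l_{n|t-s}$.
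3. For every $s<r$, place in $\mathcal P_s$ the forecasts $\gamma_{t,r}$ and $\sum_ju_t^{q,s}(j)z^j_{t,r}$ for $1\le q\le s$.

By Lemma 1, all $u_t^q$ and $u_t^{q,s}$ are probability vectors, so (4) and (6) remain valid. A new forecast at horizon $s$ uses only those forecasts of the same moment that have shorter horizons. Hence the algorithm is well defined. Each pool has at most $d^2$ sliding experts, so (10), (11) and the value of $\rho$ are unchanged.

Put $b=s-q$. In Appendix A we prove that

$$\|u_t^{q,s}-u_t^q\|_1\le\kappa\Big(h_{t-q,b}+7\eta\sum_{a=1}^{b-1}h_{t-s+a,a}\Big).\tag{14}$$

We use this to replace (7). Let $J$ be an interval inside an epoch of horizon $r$ on which (4) holds. Let $\rho\ge r$ bound the regret on $J$ of all shorter horizons to their sliding experts. Until (16), write $H_a$ for $H_a(J)$.

Shifting $J$ by at most $r$ steps changes a cumulative loss by at most $r$, and $\eta r\le1/2$. Thus for every $s\in[q,r]$,

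$$\Big(H_r-\sum_{t\in J}u_t^q\cdot l_t\Big)^+\le(H_r-H_s+\rho)+\kappa\Big(H_b+7\eta\sum_{a<b}H_a+5r\Big).\tag{15}$$

For $s<r$ this uses the sliding experts of $\mathcal P_s$. For $s=r$ it uses the equality $u_t^{q,r}=p_t^r$.

We now choose $s$ for each $q$. Put

$$\mu_a=\min\{H_a,H_r-H_a\}+3\rho\ge0,\qquad S=\sum_{a=1}^{r-1}\mu_a.$$

Let $c\ge1$ be the least index with $H_c\ge H_r/2$. For $1\le a<c$ we have $H_a\le\mu_a$. For $c\le s<r$ we have $H_s\ge H_r/2-\rho$, and so $H_r-H_s+\rho\le\mu_s$.

For $q=1$ take $[b,s]=[c-1,c]$. As $q$ increases, extend this interval alternately to the left and to the right. Once an end reaches $0$ or $r$, move only the other end. Each of $1,\dots,r-1$ is then an endpoint at most twice. The sum of (15) over $q$ is therefore at most

$$2S+r\rho+\kappa(2S+7\eta rS+5r^2)\le8\kappa S+6\kappa r\rho.$$

By (6) and $1-\beta\le2\eta$,

$$\Delta_r(J)\le16\kappa\eta\big(W_r(H(J))+4r\rho\big).\tag{16}$$

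Repeat the derivation of (12), applying (16) instead of (7) to the horizon that attains $X$. The result is $KX^2\le64\kappa W_r(H)+C\kappa r\Lambda X$. With (10), this proves the following theorem.

**Theorem 6** *Let the loss be convex, take values in $[0,1]$ and satisfy (13). For every $T$, all data and every $r\le d$, Algorithm 3 satisfies*

$$R_r\le C\sqrt{\kappa\,W_r(H)^+\ln N}+C\kappa r\ln(NdT).$$

**Corollary 7** *Take $F=V$ and $\kappa=1$ under the conditions of Theorem 4, or $F=W$ under those of Theorem 6. For every comparison curve $G$,*

$$\sum_{r=1}^d(H_r-G_r)\le C\sum_{r=1}^d\sqrt{\kappa F_r(G)^+\ln N}+C\kappa d^2\ln(NdT).$$

**Proof.** Put $E_r=H_r-G_r\le R_r$ and $P=\sum_rE_r^+$. We may assume that $\sum_rE_r>0$, so that $\sum_r|E_r|\le2P$. If $E_r>0$, then (2) gives $F_r(H)\le F_r(G)+2dE_r+4P$. Insert this into the theorem and sum over these $r$. By the Cauchy–Schwarz inequality,

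$$P\le C\sum_r\sqrt{\kappa F_r(G)^+\ln N}+C\kappa d^2\ln(NdT)+Cd\sqrt{\kappa P\ln N}.$$

The last term is at most $P/2+C\kappa d^2\ln N$. $\triangle$

## 4. Lower bounds

We use random experts and the central limit theorem, as in Cesa-Bianchi et al. (1997), together with repeated outcomes, as in Weinberger and Ordentlich (2002). The new task is to realize a prescribed curve.

Fix $N$, $d$ and a nondecreasing curve $g$ with $g_0=0$. Put $\delta_s=g_s-g_{s-1}$ and $\delta_{d+1}=0$. Let $e_N$ be the expected maximum of $N$ independent standard normal variables, so that $e_N\sim\sqrt{2\ln N}$.

The data consist of independent blocks of finitely many types. The number of blocks of each type is proportional to a parameter $L\to\infty$, up to rounding. At each horizon $r$, our constructions have three properties:

- All experts have the same expected loss $Lg_r+O(1)$.
- No algorithm has smaller expected loss.
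- An expert's loss in a block is a common term plus a centred term. The centred terms of different experts are uncorrelated and have equal variance. These variances sum over the blocks to at least $L\sigma_r-O(1)$.

The multivariate central limit theorem then gives

$$\mathbb E R_r\ge e_N\sqrt{L\sigma_r}-o(\sqrt L)\quad\text{for all }r\le d.\tag{17}$$

The expectations converge because the normalized sums have bounded second moments. By Hoeffding's inequality, $L_r^*/L\to g_r$, and any fixed deviation has exponentially small probability.

For $M\ge2$, let $\mathcal G_M$ be the following game. Forecasts are distributions on $\{1,\dots,M\}$, outcomes lie in $\{0,\dots,M\}$, and $\lambda(\omega,\gamma)=\gamma(\omega)$, with $\gamma(0)=0$.

Each block uses a variable $B$, a variable $A_t$ for each step, and a guess $Z_i$ for each expert. All of them are independent and uniform, on $\{1,\dots,M\}$ in (a) and (b), and on $\{0,1\}$ in (c).

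**(a) Concave curves in $\mathcal G_M$.** A block of type $k$ repeats the outcome $B$ for $k$ steps. In forecasts issued before the block begins, expert $i$ names $Z_i$. In later forecasts it names a point different from $B$.

At horizon $r$, the first $\min\{r,k\}$ forecasts of any algorithm are independent of $B$, and each has expected loss $1/M$. Expert $i$ loses $\min\{r,k\}\,\mathbf 1[Z_i=B]$.

Use $ML(\delta_k-\delta_{k+1})$ blocks of type $k$. Since

$$\sum_k(\delta_k-\delta_{k+1})\min\{r,k\}=g_r,\qquad\sum_k(\delta_k-\delta_{k+1})\min\{r,k\}^2=V_r(g),$$

we obtain $\sigma_r=(1-1/M)V_r(g)$.

**(b) Nondecreasing curves in $\mathcal G_M$.** A block of type $k$ has length $k$. Put $\omega_t=B$ if $A_t\ne B$, and $\omega_t=0$ otherwise. At horizons $r<k$ all experts name $A_t$ and lose nothing.

At horizons $r\ge k$ expert $i$ names $Z_i$. At these horizons the pair $(B,A_t)$ is independent of the available information, so every forecast has expected loss $(1-1/M)/M$. The centred term is $U(\mathbf 1[Z_i=B]-1/M)$, where $U$ counts the steps with $A_t\ne B$. Its variance is at least $(1-1/M)^2k$ times the expected block loss.

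Let the blocks of type $k$ have total expected loss $L\delta_k$ at these horizons. Since $\sum_{k\le r}k\delta_k\ge V_r(g)/2$, we may take $\sigma_r=(1-1/M)^2V_r(g)/2$.

**(c) Nondecreasing curves under absolute loss.** For $1\le a\le b\le d$, a block of type $(a,b)$ has length $n=b-a+1$. An independent fair coin sets $\omega_t$ equal to $A_t$ or to $B$. The experts forecast as follows.

- At horizons $r<a$ they announce $\omega_t$ and lose nothing.
- At horizons $a\le r<b$ they announce $A_t$ and have expected loss $1/4$. This is optimal, because the coin of step $t$ is still hidden.
- At horizons $r\ge b$ expert $i$ announces $Z_i$. Neither $A_t$ nor any outcome of the block has been announced, since $t-r+a-1\le t-n$. Every forecast therefore has expected loss $1/2$.

The expected curve of a block has two jumps of size $n/4$, at $a$ and at $b$. For $r\ge b$ the centred term is $\pm\frac12\sum_t(2\omega_t-1)$. Conditioning on $B$ shows that its variance is at least $n^2/16$, which is $n/4$ times the jump size.

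Let $\varphi(x)=\min\{s:g_s\ge x\}$. Choose the number of blocks of type $(a,b)$ so that each of their two total jumps equals $L/3$ times the measure of

$$\{x\in(0,g_d]:\varphi(x/2)=a,\ \varphi(x)=b\}.$$

The total jump at $s$ is then at most $\frac L3(\delta_s+2\delta_s)=L\delta_s$. Make up any deficit with blocks of type $(s,s)$. The difference $\varphi(x)-\varphi(x/2)$ counts the indices $s$ with $g_s<x\le2g_s$. Hence we may take

$$\sigma_r=\frac1{12}\int_0^{g_r}\big(\varphi(x)-\varphi(x/2)+1\big)\,dx=\frac{W_r(g)}{12}.$$

The three constructions give our last theorem.

**Theorem 8** *Fix $N$, $d$ and a nondecreasing curve $g$ with $g_0=0$. In each case below there are random data, independent of the algorithm, with $T=O(L)$ and $L_r^*/L\to g_r$ in probability as $L\to\infty$, on which every algorithm satisfies (17).*

- *(a) In $\mathcal G_M$, if $g$ is concave: $\sigma_r=(1-1/M)V_r(g)$.*
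- *(b) In $\mathcal G_M$, for any $g$: $\sigma_r=(1-1/M)^2V_r(g)/2$.*
- *(c) Under absolute loss with binary outcomes, for any $g$: $\sigma_r=W_r(g)/12$.*

Let $L$ grow first, and then $M$ and $N$. Cases (a) and (b) show that the leading term of Theorem 3 is exact on concave curves and within a factor $\sqrt2$ on all nondecreasing curves. We do not determine the exact constant for nonconcave curves. Case (c) shows that the leading term of Corollary 7 with $F=W$ has optimal order for absolute loss.

Two other features of the upper bounds are also necessary. First, the bound for a single horizon cannot use the experts' curve in place of the algorithm's. Take only blocks of type $r$ in (a), and let the experts keep their guesses at all horizons. Their curve is flat, yet $\mathbb ER_r$ is at least of order $\sqrt{rL\ln N}$. So the minimax interval regret on flat curves is smaller, by a factor of order $\sqrt d$, than the sum of the minimax regrets of its coordinates.

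Second, an additive term of order $d^2\ln N$ is needed. Take $\lfloor\log_2N\rfloor$ blocks of length $d$, each repeating a fair bit, and one expert for each possible sequence. Then $L_r^*=0$, while $\mathbb EH_r\ge r\lfloor\log_2N\rfloor/4$ under both absolute and square loss.

## Appendix A. Stability of extrapolated posteriors

We prove (14). For a probability measure $P$ on a finite set and a function $x$, let $P_x$ be the probability measure proportional to $Pe^{-\eta x}$. The derivative of $P_x$ in a direction $y$ has $\ell_1$ norm $\eta\,\mathbb E|y-\mathbb Ey|\le\eta\|y\|_\infty$, where expectations are under $P_x$. Hence

$$\|P_x-P_{x'}\|_1\le\eta\|x-x'\|_\infty.\tag{18}$$

Let $\|x\|_\infty\le1$ and put $f=e^{-\eta x}/\mathbb E_Pe^{-\eta x}-1$. Then $P_x-P=Pf$, $\mathbb E_Pf=0$ and $|f|\le e^{2\eta}-1$. Define $f'$ in the same way from another measure $P'$ and the same $x$. We have

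$$\mathbb E_{P'}|f-f'|=|\mathbb E_{P'}f|=|\mathbb E_{P'}f-\mathbb E_Pf|\le\|f\|_\infty\|P-P'\|_1.$$

It follows that

$$\|(P_x-P)-(P'_x-P')\|_1\le2(e^{2\eta}-1)\|P-P'\|_1.\tag{19}$$

Put $U(P,x)=P+(P_x-P)/(1-e^{-2\eta})$. For $\eta\le1/2$ we have $1+2e^{2\eta}\le7$ and $\eta\le1-e^{-2\eta}$. So (18) and (19) give

$$\|U(P,x)-U(P',x')\|_1\le7\|P-P'\|_1+\|x-x'\|_\infty.\tag{20}$$

Now let $P$ be the path measure of Lemma 1 for $p_t^{q+1}$. Let $P'$ be the same measure with the true losses $l_n$ replaced by $l_{n|t-s}$. Take

$$x=l_{t-q}-y_{t-q},\qquad x'=l_{t-q|t-s}-y_{t-q},$$

viewed as functions of the coordinate $j_{t-q}$. Then $u_t^q$ and $u_t^{q,s}$ are the laws of $j_t$ under $U(P,x)$ and $U(P',x')$. By (13) and (18),

$$\|x-x'\|_\infty\le\kappa h_{t-q,b},\qquad\|P-P'\|_1\le\eta\kappa\sum_{a=1}^{b-1}h_{t-s+a,a}.$$

Passing to a marginal does not increase the $\ell_1$ distance, so (20) implies (14). $\triangle$
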